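\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newenvironment{proof}[1][Proof]{\begin{trivlist}\item[\hskip\labelsep{\bfseries #1}]}{\hfill$\square$\end{trivlist}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\RSS}{\mathrm{RSS}}

\begin{document}

\title{Fixed-Size Filters that Recover the Posterior of Differential Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Filtering is a fast way to fit regression models defined by ordinary differential equations (ODEs), because each particle advances one solver step per observation. The particle filters used for this purpose relax the ODE with artificial noise, which costs efficiency. We show that this loss can be avoided. The ODE is relaxed to a larger deterministic model, and a standard Gaussian filter reads the data once, from an arbitrary starting point, with a number of particles that does not depend on the sample size. For every real analytic ODE model on a compact parameter box, and almost every true parameter, this gives a closed-form density that converges to the exact posterior in total variation as the observations on a fixed interval become dense. The rate is polynomial and uniform along the data stream. The model may be partially observed, nonlinear in its parameters and unidentifiable. When the vector field is linear in identifiable functions of the parameters, the relaxation is explicit, and the extended, unscented and square-root ensemble Kalman filters are all asymptotically exact. Seven particles suffice for the FitzHugh-Nagumo and Lotka-Volterra models. Without the relaxation, the extended Kalman filter can fail to be $\sqrt n$-consistent.
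\end{abstract}

\section{Introduction}
Ordinary differential equations (ODEs) describe the cooling of a body, the firing of a neuron and the cycles of predators and their prey. Fitting an ODE model (ODEM) to noisy data is expensive, since each evaluation of the likelihood needs a numerical solution over the whole observation interval. The likelihood may also have many local maxima. We first recall how these difficulties have been handled.

Several frequentist methods replace the solver by a smoother. Ramsay et al.\ (2007) penalized a spline by its departure from the ODE, and Qi and Zhao (2010) proved the efficiency of that estimator. Gugushvili and Klaassen (2012) obtained $\sqrt n$-consistency by matching derivatives. Dattner and Klaassen (2015) exploited the fact that many vector fields are linear in some functions of the parameters.

On the Bayesian side, Bhaumik and Ghosal (2017) proved Bernstein-von Mises theorems for posteriors based on the Runge-Kutta method. Dass et al.\ (2017) combined a Laplace approximation with a grid, and Arnold et al.\ (2013) used particle filters. Lee, Lee and Dass (2018) added small Gaussian noise to each solver step and applied a version of the filter of Liu and West (2001). Their method was at least 14 times faster than its competitors, but its standard deviations were up to about three times larger. Their theorems concern the ideal relaxed posterior and, as they point out, leave aside the error of the filter. Yang and Lee (2020) applied variational Bayes to the same relaxation. This work raises the question whether a filter that never revisits the data can deliver the exact posterior.

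The cheapest candidates are the Gaussian filters of Kalman type. Used as a parameter estimator, the extended Kalman filter (EKF) can be biased or divergent (Ljung, 1979). Song and Grizzle (1995) and Krener (2003) proved convergence from a nearby starting point, and Picard (1991) compared the EKF with the optimal filter for small noise under detectability conditions. Deza et al.\ (1992) obtained global convergence for noise-free data by inflating the gain. For ensemble filters, Sanz-Alonso and Waniorek (2024) bounded the error of the mean under covariance inflation. Calvello et al.\ (2024) bounded the distance to the posterior for nearly affine dynamics and a fixed number of steps. Lee, Choi, Kim and Chae (2026) proved a one-pass Bernstein-von Mises theorem for static models with a warm start.

In this paper, we answer the question affirmatively for dense observations on a fixed interval. We add no noise. We relax the ODEM by embedding it in a higher-order equation with free linear coefficients, and we run an unmodified Gaussian filter on that equation. Theorem \ref{thm:sep} shows that the filter reproduces the exact posterior in total variation from any starting point. Theorem \ref{thm:gen} shows that \emph{every} analytic ODEM has a relaxation that works for almost every true parameter, without any identifiability assumption. The bounds include the errors of the solver, the Gaussian approximation and the finite ensemble. To our knowledge, these are the first global guarantees of this kind for nonlinear ODEMs. Theorem \ref{thm:neg} shows that the relaxation cannot simply be omitted.

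The proof measures the nonlinearity of each step in the norm given by the information collected so far. For a relaxed model, the sum of these quantities over all $n$ steps tends to zero, although the parameters are initially unknown. The higher-order form and the scaling of derivatives come from the theory of high-gain observers (Gauthier and Kupka, 2001). Studying the Kalman recursion in its own metric is in the spirit of Bougerol (1993). Finiteness theorems of analytic geometry were applied to ODE identification by Sontag (2002).

Section \ref{sec:models} introduces the models and the filters, and section \ref{sec:comp} gives the approximate posteriors. The theorems are stated in section \ref{sec:conv} and applied to examples in section \ref{sec:ex}. Section \ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{Ordinary Differential Equation Models and Their Relaxation}\label{sec:models}
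\subsection{Ordinary Differential Equation Models}
Fix $T>0$, and let $h=T/n$ and $t_i=ih$. We observe
\[
y_i=x(t_i)+\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}N_p(0,\lambda^{-1}I_p),\qquad i=1,\ldots,n,
\]
where
\begin{equation}\label{odem}
\dot w(t)=f(w,t;\theta),\qquad x(t)=o(w(t),t;\theta).
\end{equation}
Lee, Lee and Dass (2018) treat the case $x=w$. As they do, we take $\lambda\sim\mathrm{Gamma}(a_\lambda,b_\lambda)$. A star marks a true value, and probabilities refer to the true law of the data.

We call the ODEM \emph{analytic} if $\theta$, which then includes the unknown initial values, ranges over a compact box $\Theta\subset\bbR^q$, the maps $f$, $o$ and $\theta\mapsto w(0)$ are real analytic, and all solutions exist on $[0,T]$. In this case $x(t;\theta)$ is analytic on a neighborhood of $[0,T]\times\Theta$.

\subsection{Relaxed Models}
A \emph{relaxed model} is an equation
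\begin{equation}\label{relaxed}
x^{(k)}=\phi_0(X,t)+\Phi(X,t)\beta,\qquad X=(x,\dot x,\ldots,x^{(k-1)})\in\bbR^{kp},
\end{equation}
with $k\ge1$, in which $X(0)$ and $\beta\in\bbR^r$ are unrestricted. We allow $r=0$. Put $z=(X,\beta)\in\bbR^d$ with $d=kp+r$. We write \eqref{relaxed} together with $\dot\beta=0$ as $\dot z=F(z,t)$, and we write $x=Hz$.

An ODEM is \emph{separable} if it is \eqref{relaxed} with $\beta=\beta(\theta)$ for some map $\beta(\cdot)$. Every fully observed system that is polynomial in the state is separable with $k=1$. Its relaxation just forgets the constraints among the coefficients. For a general analytic ODEM we will construct a relaxed model with $r=0$ that has every $x(\cdot;\theta)$ among its solutions.

\subsection{Gaussian Filters}
Fix an explicit Runge-Kutta method with nodes in $[0,1]$ and weights summing to one. Examples are Euler's method and the fourth-order method with any fixed number of substeps. Let $g_i$ be its step from $t_{i-1}$ to $t_i$ for $\dot z=F(z,t)$.

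A Gaussian filter starts from any $m_0\in\bbR^d$, any positive definite $P_0$, and $Q_0=0$. It predicts by one of two rules.
\begin{itemize}
\item \emph{Particle rule.} Fix $N$ positive weights summing to one. Choose any $N$ points with weighted mean $m_{i-1}$ and weighted covariance $P_{i-1}$. Apply $g_i$ to them, and let $m_i^-$ and $P_i^-$ be the weighted mean and covariance of the images.
\item \emph{Tangent rule.} Put $m_i^-=g_i(m_{i-1})$ and $P_i^-=Dg_i(m_{i-1})P_{i-1}Dg_i(m_{i-1})^T$.
\end{itemize}
With $v_i=y_i-Hm_i^-$ and $\Omega_i=I_p+HP_i^-H^T$, it then updates
\begin{gather*}
m_i=m_i^-+P_i^-H^T\Omega_i^{-1}v_i,\qquad P_i=P_i^--P_i^-H^T\Omega_i^{-1}HP_i^-,\\
Q_i=Q_{i-1}+v_i^T\Omega_i^{-1}v_i .
\end{gather*}
The tangent rule gives the EKF. The particle rule covers unscented and quadrature filters with positive weights (Julier and Uhlmann, 2004; Ito and Xiong, 2000), and square-root ensemble filters with covariance normalized by $1/N$ (Tippett et al., 2003). The vertices of a simplex show that $N=d+1$ is enough. An observation then costs $d+1$ solver steps and $O(d^3)$ further operations. The noise level is not used.

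Write $|v|_P^2=v^TP^{-1}v$. Completing the square gives
\begin{equation}\label{square}
Q_i+|z-m_i|_{P_i}^2=Q_{i-1}+|z-m_i^-|_{P_i^-}^2+|y_i-Hz|^2 .
\end{equation}

\section{Posterior Computations via the Relaxed Model}\label{sec:comp}
We consider three settings. In each, $\Pi_i$ is the exact posterior given $y_{1:i}$, based on exact solutions of the ODE. A solution that blows up by time $t_i$ has likelihood zero. The approximation is denoted by $\tilde\Pi_i$.

\medskip\noindent
(C) \emph{A relaxed model with the conjugate prior} $z(0)\mid\lambda\sim N(m_0,\lambda^{-1}P_0)$. Here $\Pi_i$ is the posterior of $(z(t_i),\lambda)$, and $\tilde\Pi_i$ is
\[
z(t_i)\mid\lambda\sim N(m_i,\lambda^{-1}P_i),\qquad \lambda\sim\mathrm{Gamma}(a_\lambda+ip/2,\ b_\lambda+Q_i/2).
\]

In the other two settings $\theta$ has a prior $\pi$, independent of $\lambda$. There $\Pi_i$ is the posterior of $(\theta,\lambda)$ in the \emph{original} model, and
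\begin{equation}\label{approx}
\tilde\Pi_i(d\theta,d\lambda)\propto\lambda^{a_\lambda+ip/2-1}\exp\{-\lambda(b_\lambda+\tilde u_i(\theta)/2)\}\,d\lambda\,\pi(d\theta).
\end{equation}

\noindent
(S) \emph{A separable ODEM} with $X(0)\mid\theta,\lambda\sim N(\mu_{x_0},c_0\lambda^{-1}I)$. Start from $m_0=(\mu_{x_0},m_0^\beta)$ and $P_0=\mathrm{diag}(c_0I,P_0^\beta)$, where the $\beta$-blocks $m_0^\beta$ and $P_0^\beta$ are arbitrary. Put
\[
\tilde u_i(\theta)=Q_i+|\beta(\theta)-m_i^\beta|_{P_i^\beta}^2-|\beta(\theta)-m_0^\beta|_{P_0^\beta}^2 .
\]

\noindent
(G) \emph{A general analytic ODEM}, relaxed with $r=0$. When the posterior at time $t_i$ is wanted, take particles with mean $m_i$ and covariance $P_i$, and carry them back to time $0$ by $i$ Runge-Kutta steps of length $-h$. This uses no data. With $\bar m_i$ and $\bar P_i$ their resulting mean and covariance, put
\[
\tilde u_i(\theta)=Q_i+|X(0;\theta)-\bar m_i|_{\bar P_i}^2-|X(0;\theta)-m_0|_{P_0}^2 .
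\]

The vector $X(0;\theta)$ is found by differentiating \eqref{odem} at $t=0$. Thus evaluating \eqref{approx} requires neither the data nor a solution of the ODE. The density need not be close to a Gaussian in $\theta$: it can have several modes or curved ridges. If a formula above is undefined, $\tilde\Pi_i$ may be chosen arbitrarily.

\section{Convergence of the Posterior}\label{sec:conv}
We say that a measure \emph{charges} a point if, for some $C$, it gives mass at least $s^C$ to the ball of radius $s$ about that point for all small $s$. A density that is bounded below near the point suffices. Constants may depend on the model, the truth, the prior and the filter, including $m_0$ and $P_0$. They never depend on $n$ or $i$.

\subsection{Convergence for separable models}
We assume that the true solution of \eqref{relaxed} exists on $[0,T]$, and we use the following conditions.
\begin{itemize}
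\item[A1.] $\phi_0$ and $\Phi$ are continuous on $\bbR^{kp}\times[0,T]$. For every $R$, they are Lipschitz in $X$ on $\{|X|\le R\}$ with constant at most $C(1+R)^C$.
\item[A2.] $\phi_0$ and $\Phi$ are $C^\infty$ near $\{(X^*(t),t):0\le t\le T\}$.
\item[A3.] There is an integer $\nu\ge k$ such that the derivatives of $t\mapsto\Phi(X^*(t),t)\delta$ of orders $0,\ldots,\nu-k$ all vanish at $t=0$ only if $\delta=0$.
\end{itemize}
Polynomial vector fields satisfy A1 and A2. For analytic $\phi_0$ and $\Phi$, A3 says exactly that no other $\beta$ produces the true trajectory. If $r=0$, it holds with $\nu=k$.

\begin{theorem}\label{thm:sep}
Suppose that A1--A3 hold and that $\phi_0$ and $\Phi$ are continuously differentiable in $X$. Consider setting (C), or setting (S) with $\beta(\cdot)$ bounded and the prior law of $\beta(\theta)$ charging $\beta^*$. For every Gaussian filter there is a constant $C$ such that, for all large $n$, with probability at least $1-1/n$,
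\begin{equation}\label{main}
\max_{\log^3n\le i\le n}\|\Pi_i-\tilde\Pi_i\|_{TV}\le(\log n)^C\,n^{-1/(2\nu+1)} .
\end{equation}
Moreover, let $\lambda^*\mathcal I$ be the limiting Fisher information per observation for $z(T)$ in model \eqref{relaxed}. Then $nP_n\to\mathcal I^{-1}$ in probability, and $\sqrt n\,(m_n-z^*(T))$ converges in law to $N(0,(\lambda^*\mathcal I)^{-1})$.
\end{theorem}

No relation between $m_0$ and the truth is required. The range of $i$ includes the early period in which the data say almost nothing about some of the parameters.

\subsection{Convergence for all analytic models}
\begin{theorem}\label{thm:gen}
For every analytic ODEM there are an integer $k$, a Lipschitz function $\phi_0$ and a set $\Theta_0\subset\Theta$ of full Lebesgue measure with the following properties.
\begin{itemize}
\item[(i)] Every $x(\cdot;\theta)$, $\theta\in\Theta$, solves $x^{(k)}=\phi_0(X,t)$.
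\item[(ii)] Let $\theta^*\in\Theta_0$, and let $\pi$ be any prior on $\Theta$ that charges $\theta^*$. In setting (G), every Gaussian filter with the particle rule satisfies \eqref{main} with $\nu=k$, for all large $n$, with probability at least $1-1/n$.
\item[(iii)] $\Theta_0$ contains every interior point of $\Theta$ at which the model is identifiable and the Fisher information is nonsingular.
\end{itemize}
\end{theorem}

The relaxation does not depend on $n$, the prior, the noise level or the truth. Hence one run with $kp+1$ particles serves all priors. Part (ii) also applies to models that are identifiable nowhere.

\subsection{Failure without the relaxation}
One might hope to apply the EKF directly to $(x,\theta)$. Consider the scalar model
\begin{equation}\label{bad}
\dot x(t)=\sum_{l=1}^q\psi(\theta_l)\phi_l(t),\qquad q\ge2,
\end{equation}
where the $\phi_l$ are positive, analytic and linearly independent on $[0,T]$. Let $\psi$ be $C^2$ with $1\le\psi'\le2$ and $\psi''>0$, for example $\psi(s)=s+\log(1+e^s)$.

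\begin{theorem}\label{thm:neg}
Apply the EKF to $(x,\theta)$ in \eqref{bad}, with the exact one-step map, any $m_0$, and $P_0=\mathrm{diag}(1,P_0^\theta)$. Let $\hat\theta_j$ be its estimate after $j$ observations. If $\theta^*$ is drawn from a bounded density with compact support, then
\[
\lim_{\eta\downarrow0}\limsup_{n\to\infty}P\big(|\hat\theta_n-\theta^*|\le\eta\,n^{-2/(2q+1)}\big)=0 .
\]
\end{theorem}

Since $2/(2q+1)<1/2$, this estimator is not $\sqrt n$-consistent, however mild the curvature of $\psi$. In the coordinates $\beta_l=\psi(\theta_l)$ the same filter is efficient.

\section{Examples}\label{sec:ex}
We check the conditions for the three models of Lee, Lee and Dass (2018), who used between 20,000 and 500,000 particles for their reported fits. The priors on $\theta$ are taken to have compact support.

\subsection{Newton's law of cooling}
The equation $\dot x=\theta_1(x-\theta_2)$ is separable with $\beta=(\theta_1,\theta_1\theta_2)$ and $\Phi=(x,-1)$. If $\dot x^*(0)\ne0$, then A3 holds with $\nu=2$. Four particles suffice.

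\subsection{FitzHugh-Nagumo model}
The system $\dot x_1=\theta_3(x_1-x_1^3/3+x_2)$, $\dot x_2=-(x_1-\theta_1+\theta_2x_2)/\theta_3$ is separable with $\beta=(\theta_3,1/\theta_3,\theta_1/\theta_3,\theta_2/\theta_3)$. This map is bounded if the prior keeps $\theta_3$ away from zero. Condition A3 holds unless the trajectory lies in a straight line. Seven particles suffice.

If only the voltage $x=x_1$ is observed, eliminating $x_2$ gives
\[
\ddot x=-x+\beta_1(1-x^2)\dot x+\beta_2-\beta_3\dot x+\beta_4(x-x^3/3),\qquad\beta=(\theta_3,\theta_1,\theta_2/\theta_3,\theta_2).
\]
A relation $\Phi\delta\equiv0$ has the form $A(x)\dot x+B(x)\equiv0$ with polynomials $A$ and $B$. If $x^*$ is not monotone, it crosses some interval in both directions. This forces $A=B=0$ and $\delta=0$, so A3 holds again.

\subsection{Lotka-Volterra equation}
For $\dot x_1=x_1(\theta_1-\theta_2x_2)$, $\dot x_2=-x_2(\theta_3-\theta_4x_1)$ with positive parameters, take $\beta=\theta$. Condition A3 holds for every positive trajectory other than the equilibrium, and seven particles suffice. If only the prey is observed, then $\theta_2$ and $x_2(0)$ enter only through their product. The posterior then spreads along a hyperbola, and Theorem \ref{thm:gen} applies.

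\section{Discussion}\label{sec:disc}
With dense data, a filter of fixed size can compute the posterior of an ODEM with no asymptotic loss. What matters is the choice of coordinates in which the Gaussian approximation is made. Nonlinear constraints and the prior should be imposed after the filtering, through \eqref{approx}.

The results are asymptotic for fixed $T$, and we report no simulations. They give no guarantee for short series or growing horizons. For separable models the method is explicit. For general analytic models we prove that $k$ and $\phi_0$ exist, but we bound neither $k$ nor the cost of evaluating $\phi_0$. Theorem \ref{thm:gen} excludes a null set of true values, such as $\theta_1=0$ in $x(t)=\theta_1e^{\theta_2t}$. We do not claim that the exponent in \eqref{main} is optimal.

\section*{Appendix}
Throughout, $n$ is large, $\rho=\log n$, and $c,C$ are positive constants that may change from line to line. A quantity is \emph{negligible} if it is at most $\exp(-c\rho^{3/2})$. It remains so after multiplication by $n^C$. Lemmas \ref{scales}--\ref{local} assume A1--A3.

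Let $\dot\Psi=D_zF(z^*(t),t)\Psi$ with $\Psi(0)=I$. The \emph{coordinate} of a state $z$ at time $t$ is
\[
\zeta=\Psi(t)^{-1}(z-z^*(t)).
\]
Put
\[
S_j=H\Psi(t_j),\qquad J_i=P_0^{-1}+\sum_{j=1}^iS_j^TS_j,\qquad\|\zeta\|_i^2=\zeta^TJ_i\zeta .
\]
These norms are not random, and for a constant $M$,
\begin{equation}\label{norms}
c|\zeta|\le\|\zeta\|_i\le C\sqrt n\,|\zeta|,\qquad\|\zeta\|_i\le\|\zeta\|_{i+1}\le M\|\zeta\|_i .
\end{equation}
Let $E:\bbR^p\to\bbR^d$ be the inclusion of the block $x^{(k-1)}$. Define
\[
I_i=[0,\min(t_{i+1},T)],\qquad\omega_i=1+\sqrt i\,t_i^{k-1},\qquad\gamma_i=(1+\sqrt i\,t_i^\nu)^{-1}.
\]
Then $\omega_i^{-1}\le C\gamma_i$ and $n^{-1/2}\le C\gamma_i$. In the first lemma, the factors $\omega_i^{-1}$ and $\omega_i$ will cancel each other. This is the reason for the form \eqref{relaxed}.

\begin{lemma}\label{scales}
Let $0\le i\le n$ and $t\in I_i$, and write $\Psi(t)\zeta=(a,\delta)\in\bbR^{kp}\times\bbR^r$. Then, for all $\zeta\in\bbR^d$ and $b\in\bbR^p$,
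\[
|\zeta|\le C\gamma_i\|\zeta\|_i,\qquad|a|\le C\omega_i^{-1}\|\zeta\|_i,\qquad\|\Psi(t)^{-1}Eb\|_i\le C\omega_i|b| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{scales}]
Let $v(s)=H\Psi(s)\zeta$. The $X$-block of $\Psi(s)\zeta$ is $a(s)=(v,\ldots,v^{(k-1)})(s)$, the block $\delta$ is constant, and
\[
v^{(k)}(s)=A(s)a(s)+\Phi(X^*(s),s)\delta
\]
for a smooth matrix $A$. If $v^{(j)}(0)=0$ for all $j\le\nu$, then $a(0)=0$ and $\Phi(X^*(s),s)\delta=O(s^{\nu-k+1})$, so $\zeta=0$ by A3. Hence
\[
\Gamma:=\sum_{j\le\nu}t_i^j|v^{(j)}(0)|\ge ct_i^\nu|\zeta| .
\]
Let $i>\nu$. The root mean square over $\{1/i,2/i,\ldots,1\}$ of a polynomial of degree at most $\nu$ is at least $c$ times the sum of the norms of its coefficients. Indeed, the Gram matrices of the monomials are positive definite and converge to a positive definite limit. Taylor's theorem therefore gives
\[
i^{-1/2}\|\zeta\|_i\ge c\Gamma-Ct_i^{\nu+1}|\zeta|\ge(c-Ct_i)\Gamma .
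\]
So $\sqrt i\,\Gamma\le C\|\zeta\|_i$ whenever $t_i\le t_*$, for a small constant $t_*>0$. As $t\le2t_i$, Taylor's theorem also gives $t_i^j|v^{(j)}(t)|\le C\Gamma$ for $j<k$, and hence $t_i^{k-1}|a|\le C\Gamma$. Together with \eqref{norms}, this proves the first two bounds for $i>\nu$ and $t_i\le t_*$. For $i\le\nu$ they follow from \eqref{norms} alone. For $t_i>t_*$, the case already proved and the monotonicity of the norms give $\sqrt n|\zeta|\le C\|\zeta\|_i$, which implies both.

Finally, let $\zeta=\Psi(t)^{-1}Eb$. Then $|\zeta|\le C|b|$, and $v^{(j)}(t)=0$ for $j<k-1$. Thus $|v(s)|\le C|s-t|^{k-1}|b|\le Ct_i^{k-1}|b|$ for $s\le t_i$ and $i\ge1$. This gives the third bound.
\end{proof}

Call a map $\zeta\mapsto\zeta+R(\zeta)$ \emph{$(\kappa,i)$-small} on a set if, in the norm $\|\cdot\|_i$, $R$ is $\kappa$-Lipschitz on that set and $\|R(0)\|_i\le\kappa$. The next lemma bounds the total nonlinearity.

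\begin{lemma}\label{step}
Fix $K\ge1$. There is a constant $C$ such that the following holds with $\kappa_i=\rho^Ch\gamma_i$ and $\bar\kappa=\sum_{i=0}^n\kappa_i$. Written in coordinates, every step between adjacent grid times in $I_i$ is $(\kappa_i,i)$-small on $\{\|\zeta\|_i\le2K\rho\}$. The step may be forward or backward, and exact or Runge-Kutta. A composition of at most $i$ such steps is $(2\bar\kappa,i)$-small on $\{\|\zeta\|_i\le K\rho\}$. Moreover,
\[
i\kappa_i\le\bar\kappa\le\rho^{C+1}n^{-1/(2\nu+1)} .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{step}]
For $e=(a,\delta)$ we have $F(z^*+e,t)=F(z^*,t)+D_zF(z^*,t)e+EW(t,e)$, where
\[
W(t,e)=W_0(t,a)+\{\Phi(X^*+a,t)-\Phi(X^*,t)\}\delta
\]
and $W_0$ is the first-order Taylor remainder of $\phi_0+\Phi\beta^*$ at $X^*(t)$. Suppose that $|a|,|a'|\le A\le C\rho$ and $|\delta|,|\delta'|\le B$. Then
\[
|W(t,e)-W(t,e')|\le\rho^C\{(A+B)|a-a'|+A|\delta-\delta'|\}.
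\]
For the second term of $W$ this follows from A1. For $W_0$ it follows from A2 if $A$ is below a small constant, and from A1 otherwise. On the ball $\|\zeta\|_i\le3K\rho$, Lemma \ref{scales} allows $A=C\rho/\omega_i$ and $B=C\rho\gamma_i$. Hence, on this ball and for $t\in I_i$,
\begin{equation}\label{Wlip}
|W(t,\Psi(t)\zeta)-W(t,\Psi(t)\zeta')|\le\rho^C\gamma_i\omega_i^{-1}\|\zeta-\zeta'\|_i .
\end{equation}

An exact solution satisfies $\dot\zeta=\Psi^{-1}EW(t,\Psi\zeta)$. This vector field vanishes at $0$. By \eqref{Wlip} and the third bound of Lemma \ref{scales}, it is $\rho^C\gamma_i$-Lipschitz in $\|\cdot\|_i$. Gronwall's inequality proves the claim for exact steps.

Now take a Runge-Kutta step $g$ from $t$ to $t'=t\pm h$, with weights $b_l$, stage times $\tau_l$ and stage values $Z_l$. Let $\zeta^l$ be the coordinate of $Z_l$ at time $\tau_l$. By A1 and induction over the stages, $\zeta\mapsto\zeta^l-\zeta$ has Euclidean size and Lipschitz constant at most $h\rho^C$. By \eqref{norms}, $\zeta^l$ then lies in the ball of radius $3K\rho$ and is a $2$-Lipschitz function of $\zeta$ in $\|\cdot\|_i$. Insert
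\[
F(Z_l,\tau_l)=\dot z^*(\tau_l)+\dot\Psi(\tau_l)\zeta^l+EW(\tau_l,\Psi(\tau_l)\zeta^l)
\]
into $g(z)=z\pm h\sum_lb_lF(Z_l,\tau_l)$. Since $\sum_lb_l=1$ and $z^*,\Psi$ are smooth,
\[
R(\zeta)=\pm h\sum_lb_l\Psi(t')^{-1}EW(\tau_l,\Psi(\tau_l)\zeta^l)+R'(\zeta),
\]
where $R'$ has Euclidean size and Lipschitz constant at most $h^2\rho^C$. The sum is bounded by \eqref{Wlip} and Lemma \ref{scales}, as before. The term $R'$ contributes at most $h^2\sqrt n\,\rho^C\le Ch\gamma_i\rho^C$ in $\|\cdot\|_i$.

As $\gamma_i$ decreases, $i\kappa_i\le\bar\kappa$. As $\nu\ge1$,
\[
h\sum_i\gamma_i\le h+\int_0^\infty\frac{dt}{1+(n/T)^{1/2}t^{\nu+1/2}}\le Cn^{-1/(2\nu+1)} .
\]
So $i$ steps move a point by at most $\bar\kappa(1+2K\rho)\le K\rho$, and their composition is small with constant $(1+\kappa_i)^i-1\le2\bar\kappa$.
\end{proof}

From now on take $K=4M$. Let $\RSS_i$ be the residual sum of squares of a solution up to time $t_i$, so that $\RSS_i^*=\sum_{j\le i}|\epsilon_j|^2$. With $e_0=m_0-z^*(0)$ and $\xi_i=P_0^{-1}e_0+\sum_{j\le i}S_j^T\epsilon_j$, define
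\[
L_i(\zeta)=\|\zeta-e_0\|_0^2+\sum_{j\le i}|\epsilon_j-S_j\zeta|^2=L_i(0)-2\xi_i^T\zeta+\|\zeta\|_i^2 .
\]
Let $\mathcal E$ be the event on which $|J_i^{-1/2}\xi_i|\le\rho/8$ and $|\epsilon_i|\le\rho$ for all $i$, and $ip/2\le\lambda^*\RSS_i^*\le2ip$ for all $i\ge\rho^3$. The Gaussian vectors $J_i^{-1/2}\xi_i$ have bounded means and covariances. So Gaussian and chi-square tail bounds show that $P(\mathcal E^c)$ is negligible. On $\mathcal E$,
\begin{equation}\label{growth}
\big|L_i(\zeta)-L_i(0)-\|\zeta\|_i^2\big|\le\rho\|\zeta\|_i/4 .
\end{equation}

We compare both the filter and the exact likelihood with $L_i$. Let $\tilde L_i(\zeta)$ be $Q_i+|z-m_i|_{P_i}^2$ as a function of the coordinate of $z$ at time $t_i$. In setting (G), let $\bar L_i(\zeta)$ be $Q_i+|z-\bar m_i|_{\bar P_i}^2$ as a function of the coordinate of $z$ at time $0$.

\begin{lemma}\label{filter}
On $\mathcal E$, all $P_i$ and $\bar P_i$ are positive definite, and for all $i\le n$ and $\zeta\in\bbR^d$,
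\[
|\tilde L_i(\zeta)-L_i(\zeta)|\le C\bar\kappa(\rho^2+\|\zeta\|_i^2).
\]
The same bound holds for $\bar L_i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{filter}]
We prove the bound by induction, with $C\bar\kappa$ replaced by $C_d\sum_{j<i}\kappa_j$, where $C_d$ depends only on $d$. For $i=0$ the two functions are equal. Assume the bound at $i$, and write $\tilde L_i(\zeta)=Q_i+|\zeta-\hat\zeta_i|_{\Sigma_i}^2$. Since $\bar\kappa\to0$, comparing quadratic terms gives $J_i/2\preceq\Sigma_i^{-1}\preceq2J_i$. The inequality $\tilde L_i(\hat\zeta_i)\le\tilde L_i(0)$ and \eqref{growth} give $\|\hat\zeta_i\|_i\le\rho/2$.

Let $\zeta^{(j)}$ be the coordinates of the particles and $w_j$ their weights. Then
\[
\sum_jw_j\|\zeta^{(j)}-\hat\zeta_i\|_i^2=\mathrm{tr}(J_i\Sigma_i)\le2d,
\]
so all particles lie in $\{\|\zeta\|_i\le\rho\}$. Apply to them a map $\zeta+R(\zeta)$ that is $(\kappa,i)$-small on this ball, with $\kappa\le2\bar\kappa$. Call the new mean and covariance $\hat\zeta^-$ and $\Sigma^-$. We have $\|\hat\zeta^--\hat\zeta_i\|_i\le\|R(\hat\zeta_i)\|_i+\kappa\sqrt{2d}\le\rho\kappa$. For any vector $u$, the weighted variance of $u^TR(\zeta^{(j)})$ is at most
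\[
\sum_jw_j\{u^T(R(\zeta^{(j)})-R(\hat\zeta_i))\}^2\le2d\kappa^2\,u^TJ_i^{-1}u\le4d\kappa^2\,u^T\Sigma_iu .
\]
The triangle inequality for standard deviations yields
\[
(1-2\sqrt d\,\kappa)^2\Sigma_i\preceq\Sigma^-\preceq(1+2\sqrt d\,\kappa)^2\Sigma_i .
\]
Consequently, for all $\zeta$,
\begin{equation}\label{pred}
\big||\zeta-\hat\zeta^-|_{\Sigma^-}^2-|\zeta-\hat\zeta_i|_{\Sigma_i}^2\big|\le C_d\kappa(\rho^2+\|\zeta\|_i^2).
\end{equation}
The tangent rule is the particle rule with $R$ replaced by its tangent at $\hat\zeta_i$. That tangent has the same value at $\hat\zeta_i$ and is $\kappa$-Lipschitz, so \eqref{pred} holds for it too.

By Lemma \ref{step}, the prediction satisfies \eqref{pred} with $\kappa=\kappa_i$. By \eqref{square}, the update adds $|\epsilon_{i+1}-S_{i+1}\zeta|^2$, which is exactly $L_{i+1}-L_i$. Since $\|\zeta\|_i\le\|\zeta\|_{i+1}$, the induction is complete. For $\bar L_i$, apply \eqref{pred} once more to the backward sweep, with $\kappa=2\bar\kappa$.
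\end{proof}

For an exact solution, let $\zeta_j$ be its coordinate at $t_j$, and put $U_i=|z(0)-m_0|_{P_0}^2+\RSS_i$.

\begin{lemma}\label{exact}
A solution with $\|\zeta_0\|_i\le2M\rho$ or $\|\zeta_i\|_i\le2M\rho$ exists on $[0,t_i]$, and on $\mathcal E$,
\[
|U_i-L_i(\zeta_i)|+|U_i-L_i(\zeta_0)|\le C\bar\kappa\rho^2 .
\]
If $F$ is $C^1$ in $z$, then $\det(\partial z(t_i)/\partial z(0))=(1+O(\bar\kappa))\det\Psi(t_i)$ for such solutions.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{exact}]
Lemma \ref{step} gives existence and the determinant. It also gives $\|\zeta_j\|_i\le C\rho$ for $j\le i$ and $\|\zeta_{j+1}-\zeta_j\|_i\le C\rho\kappa_i$ for $j<i$. We have $U_0=L_0(\zeta_0)$ and $U_{j+1}-U_j=L_{j+1}(\zeta_{j+1})-L_j(\zeta_{j+1})$. Hence
\[
U_i-L_i(\zeta_i)=\sum_{j<i}\{L_j(\zeta_j)-L_j(\zeta_{j+1})\}.
\]
On $\mathcal E$, each $L_j$ with $j\le i$ is $C\rho$-Lipschitz in $\|\cdot\|_i$ on $\{\|\zeta\|_i\le C\rho\}$. So this sum and $L_i(\zeta_i)-L_i(\zeta_0)$ are both $O(\rho^2i\kappa_i)$.
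\end{proof}

The next lemma rules out distant modes. A wrong solution is penalized at the first time it leaves the ball, when the local expansion is still valid.

\begin{lemma}\label{local}
Suppose that the prior of $(z(0),\lambda)$ charges $(z^*(0),\lambda^*)$ and gives negligible mass to
\[
\mathcal A=\{|z(0)-m_0|_{P_0}>\rho/2,\ \lambda\ge\rho^{-1/2}\}.
\]
Then, outside an event of negligible probability, the posterior probability of $\{\|\zeta_i\|_i>\rho\}$ given $y_{1:i}$ is negligible for all $\rho^3\le i\le n$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{local}]
Let $\Lambda_i$ be the likelihood ratio of $(z(0),\lambda)$ to the truth. On $\mathcal E$, we have $\log\Lambda_i\ge-C\rho^2/n$ within distance $n^{-2}$ of the truth. So the prior integral of $\Lambda_i$ is at least $n^{-C}$. We split the integral over $\{\|\zeta_i\|_i>\rho\}$ into three parts.

If $\lambda<\rho^{-1/2}$, then $\Lambda_i\le(\lambda/\lambda^*)^{ip/2}e^{ip}\le e^{-i}$ on $\mathcal E$. The integral over $\mathcal A$ has negligible expectation, because $\Lambda_i$ has mean at most one.

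In the remaining part, let $\tau$ be the first index with $\|\zeta_\tau\|_\tau>\rho$. It depends on $z(0)$ but not on the data, and $1\le\tau\le i$. By Lemma \ref{step} and \eqref{norms}, $\|\zeta_\tau\|_\tau\le2M\rho$. On $\mathcal E$, Lemma \ref{exact} and \eqref{growth} give
\[
\RSS_\tau\ge U_\tau-\rho^2/4\ge L_\tau(0)+3\rho^2/4-1-\rho^2/4\ge\RSS_\tau^*+\rho^2/4 .
\]
Therefore $\Lambda_i\le\exp(-\rho^{3/2}/8)\Lambda_i'$. Here $\Lambda_i'$ is the likelihood ratio of the Gaussian law with precision $\lambda$ whose means are $x^*(t_j)$ for $j\le\tau$ and $x(t_j)$ for $\tau<j\le i$. It has mean one.

Thus the whole integral, multiplied by the indicator of $\mathcal E$, has negligible expectation. Markov's inequality and a union bound over $i$ finish the proof.
\end{proof}

The last lemma constructs the relaxation of an analytic model.

\begin{lemma}\label{embed}
For every analytic ODEM there are $k$, a globally Lipschitz $\phi_0$ and a set $\Theta_0$ of full measure such that (i) and (iii) of Theorem \ref{thm:gen} hold, and A2 holds for every $\theta^*\in\Theta_0$.
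\end{lemma}

\begin{proof}[Proof of Lemma \ref{embed}]
\emph{Step 1: a Lipschitz equation.} Let $D_j(t,\theta,\theta')=x^{(j)}(t;\theta)-x^{(j)}(t;\theta')$. The ring of analytic germs at a point of $[0,T]\times\Theta^2$ is Noetherian. Hence, for some $k$, we have $D_k=\sum_{j<k}A_jD_j$ near that point, with analytic matrices $A_j$. Differentiation in $t$ gives such a relation for every larger $k$ on the same neighborhood. By compactness, one $k$ satisfies
\[
|x^{(k)}(t;\theta)-x^{(k)}(t;\theta')|\le C|X(t;\theta)-X(t;\theta')|\quad\text{on }[0,T]\times\Theta^2 .
\]
So $\varphi(X(t;\theta),t)=x^{(k)}(t;\theta)$ is well defined on the compact set $\mathcal M=\{(X(t;\theta),t):t\in[0,T],\theta\in\Theta\}$. It is Lipschitz there, say with constant $\ell$, because $X$ and $x^{(k)}$ are uniformly Lipschitz in $t$. Gronwall's inequality gives
\begin{equation}\label{bilip}
|X(t;\theta)-X(t;\theta')|\le C|X(s;\theta)-X(s;\theta')|\qquad\text{for all }s,t\in[0,T].
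\end{equation}
In particular, at interior points of $\Theta$ the kernel of $\partial_\theta X(t;\theta)$ does not depend on $t$.

\emph{Step 2: the set $\Theta_0$.} Let $Y=X(0;\Theta)$. Let $\Theta_0$ consist of the interior points $\theta^*$ that are the center of an affine disc $\mathcal D\subset\Theta$ with two properties: the restriction of $X(0;\cdot)$ to $\mathcal D$ is an immersion at $\theta^*$, and it maps neighborhoods of $\theta^*$ in $\mathcal D$ onto neighborhoods of $X(0;\theta^*)$ in $Y$.

At a point as in (iii), \eqref{bilip} shows that $\partial_\theta X(0;\theta^*)$ is injective and that no other $\theta$ has the same $X(0;\theta)$. By compactness of $\Theta$, a small ball serves as $\mathcal D$. This proves (iii).

Let $e$ be the maximal rank of $\partial_\theta X(0;\cdot)$ on $\Theta$. We use the stratification theorem for subanalytic sets (Hardt, 1975; Bierstone and Milman, 1988) in the following form. The image $Y$ of a compact box under an analytic map of maximal rank $e$ has a closed subset $Y'$, a finite union of submanifolds of dimension less than $e$, such that $Y\setminus Y'$ is an analytic submanifold of dimension $e$.

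An interior point of rank $e$ whose image is outside $Y'$ belongs to $\Theta_0$: take $\mathcal D$ complementary to the kernel and use the inverse function theorem. The points of lower rank lie in the zero set of a nonzero analytic minor, which is null. Near an interior point of rank $e$, the map is a submersion onto an $e$-manifold, in which $Y'$ is null. So the preimage of $Y'$ is null as well, and $\Theta_0$ has full measure.

\emph{Step 3: local smooth extensions.} Let $\theta^*\in\Theta_0$, $t^\circ\in[0,T]$ and $v^\circ=(X(t^\circ;\theta^*),t^\circ)$. By \eqref{bilip}, the map $(\theta,t)\mapsto(X(t;\theta),t)$ embeds a neighborhood of $(\theta^*,t^\circ)$ in $\mathcal D\times\bbR$ as a submanifold $\mathcal S$. This submanifold contains a neighborhood of $v^\circ$ in $\mathcal M$. Indeed, if $(X(t;\theta'),t)$ is near $v^\circ$, then $X(0;\theta')$ is near $X(0;\theta^*)$ by \eqref{bilip}. So it equals $X(0;\theta)$ for some $\theta\in\mathcal D$ near $\theta^*$, and the two trajectories coincide.

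The function $x^{(k)}(t;\theta)$ is smooth on $\mathcal S$. Write $\mathcal S$ as a graph over its tangent plane at $v^\circ$, and extend the function so that it is constant in the directions normal to that plane. Every tangent vector at $v^\circ$, or its negative, is the velocity of a curve in $\mathcal M$. So the derivative of the extension at $v^\circ$ has norm at most $\ell$. We obtain an open ball about $v^\circ$, of radius at most one, and a smooth function on it that agrees with $\varphi$ on $\mathcal M$ and has derivative of norm less than $\ell+1$.

\emph{Step 4: gluing.} Combine these functions by a smooth partition of unity on the union $O$ of the balls, and call the result $\varphi_1$. On $\mathcal M\cap O$ the local functions agree, so the derivatives of the partition cancel. Hence $\varphi_1=\varphi$ and $\|D\varphi_1\|<\ell+1$ there. Shrink $O$ to the open set where $\|D\varphi_1\|<\ell+1$.

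Let $\varphi_2$ be any Lipschitz extension of $\varphi$ to the whole space. Let $d_1$ and $d_2$ be the distances to $\mathcal M$ and to $O^c$. Put $\chi=\min\{1,(2-8d_1/d_2)_+\}$ on $O$ and $\chi=0$ elsewhere, and define
\[
\phi_0=\varphi_2+\chi(\varphi_1-\varphi_2).
\]
Where $\chi>0$ we have $d_1<d_2/4$, so the segment to a nearest point of $\mathcal M$ lies in $O$. There $|\varphi_1-\varphi_2|\le Cd_1$, and $|\nabla\chi|\le C/d_2$ almost everywhere. Thus $\chi(\varphi_1-\varphi_2)$ is locally Lipschitz on $O$ with bounded gradient, and its norm is at most $Cd_2$. Its extension by zero is therefore Lipschitz. Finally, $\phi_0=\varphi$ on $\mathcal M$, and $\phi_0=\varphi_1$ on the open set $\{d_1<d_2/8\}$. That set contains the graph of $X(\cdot;\theta^*)$ for every $\theta^*\in\Theta_0$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:sep} and \ref{thm:gen}]
In setting (G), use the relaxed model of Lemma \ref{embed}. It satisfies A1--A3 with $\nu=k$. The hypotheses of Lemma \ref{local} hold in all three settings: the mass of $\mathcal A$ is at most a chi-square tail at $c\rho^{3/2}$ in (C) and (S), and it is zero in (G). We work on the intersection of $\mathcal E$ with the event of that lemma, and fix $\rho^3\le i\le n$.

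Define a variable $s$, a measure $\mu$, a bounded function $G$ and a number $\alpha$ as follows.
\[
\begin{array}{c|c|c|c|c}
 & s & \mu & G & \alpha-a_\lambda\\ \hline
\text{(C)} & z(t_i) & dz & 0 & (ip+d)/2\\
\text{(S)} & (X(t_i),\theta) & dX\,\pi(d\theta) & |\beta(\theta)-m_0^\beta|_{P_0^\beta}^2 & (i+k)p/2\\
\text{(G)} & \theta & \pi & |X(0;\theta)-m_0|_{P_0}^2 & ip/2
\end{array}
\]
Let $\zeta=\zeta(s)$ be $\zeta_i$ in (C) and (S), and $\zeta_0$ in (G). Put
\[
V=2b_\lambda+U_i-G,\qquad\tilde V=2b_\lambda+\tilde L_i(\zeta)-G,
\]
with $\bar L_i$ in place of $\tilde L_i$ in (G). With respect to $\mu(ds)\,d\lambda$, the exact posterior has density proportional to $\mathcal J\lambda^{\alpha-1}e^{-\lambda V/2}$ on the set of attainable $s$. Here $\mathcal J=1$ in (G). In (C) and (S), $\mathcal J=\det\Psi(t_i)/\det(\partial z(t_i)/\partial z(0))$, because the flow is a diffeomorphism between open sets that leaves $\beta$ unchanged. The law with density proportional to $\lambda^{\alpha-1}e^{-\lambda\tilde V/2}$ is $\tilde\Pi_i$ in (C) and (G), and has marginal $\tilde\Pi_i$ in (S). It suffices to compare these two laws.

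Let $D=\{s:\|\zeta\|_i\le2\rho\}$ and $V^*=2b_\lambda+\RSS_i^*$. Both $V^*$ and $\alpha$ lie between $ci$ and $Ci$, and $\alpha\ge i/2$. The exact law gives negligible mass to $D^c$ by Lemma \ref{local}. In (G) we use here that $\|\zeta_i\|_i\le\rho$ implies $\|\zeta_0\|_i\le2\rho$, by Lemma \ref{step}.

By Lemma \ref{filter} and \eqref{growth}, $\tilde V=V^*+O(\rho^2)\ge ci$ on $D$, and $\tilde V\ge V^*+\|\zeta\|_i^2/2$ on $D^c$. Also $\tilde V\le V^*+C$ on $\{|\zeta|\le1/n\}$, a set of $\mu$-measure at least $n^{-C}$. The approximate marginal density of $s$ is proportional to $\tilde V^{-\alpha}$. So its mass on $D^c$ is at most
\[
n^C\int_{D^c}\Big(1+\frac{c\|\zeta\|_i^2}{i}\Big)^{-i/2}d\mu\le n^Ce^{-c\rho^2}\int(1+c|\zeta|^2)^{-d}\,d\mu .
\]
For this inequality we split the exponent into two halves, and used $i\ge\rho^3$ and the fact that $(1+u/i)^i$ increases with $i$. The last integral is bounded, so the mass is negligible.

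On $D$, Lemmas \ref{filter} and \ref{exact} give $|V-\tilde V|+|\mathcal J-1|\le\Delta:=C\bar\kappa\rho^2$. Therefore $\mathcal J(V/\tilde V)^{-\alpha}=1+O(\Delta)$ on $D$, and the two marginal laws of $s$ are within $C\Delta$ in total variation. Given $s\in D$, the two laws of $\lambda$ are gamma with shape $\alpha$ and rates $V/2$ and $\tilde V/2$. Their Kullback-Leibler divergence is
\[
\alpha\{\tilde V/V-1-\log(\tilde V/V)\}\le C\Delta^2 .
\]
Pinsker's inequality and the bound on $\bar\kappa$ now give \eqref{main}.

It remains to prove the last claim of Theorem \ref{thm:sep}. By Riemann summation, $J_n/n\to\mathcal I_0:=\Psi(T)^T\mathcal I\Psi(T)$, and this matrix is positive definite by Lemma \ref{scales}. Also $\xi_n/\sqrt n$ converges in law to $N(0,\mathcal I_0/\lambda^*)$. By Lemma \ref{filter}, on $\mathcal E$ the quadratic polynomial $\tilde L_n-L_n$ tends to zero uniformly on $\{\|\zeta\|_n\le1\}$. Comparing coefficients gives
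\[
(\Sigma_n^{-1}-J_n)/n\to0,\qquad(\Sigma_n^{-1}\hat\zeta_n-\xi_n)/\sqrt n\to0
\]
in probability. The claim follows from $m_n-z^*(T)=\Psi(T)\hat\zeta_n$ and $P_n=\Psi(T)\Sigma_n\Psi(T)^T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
The increment of $x$ in step $j$ is the convex function $\sum_l\psi(\theta_l)\int_{t_{j-1}}^{t_j}\phi_l$ of $\theta$. The EKF replaces it by its tangent at $\hat\theta_{j-1}$. Let the gradient of this tangent be row $j$ of an $n\times q$ matrix $B$. All entries of $B$ lie in $[ch,Ch]$. Let $r_j$ be the excess of the function over its tangent at $\theta^*$. Since $\psi''>0$ and $\theta^*$ lies in a compact set,
\[
r_j\ge ch\min(1,|\hat\theta_{j-1}-\theta^*|^2).
\]
Put $\epsilon_0=m_0^x-x^*(0)$. By \eqref{square}, $\hat\delta=\hat\theta_n-\theta^*$ is the $\delta$-part of the minimizer over $(b,\delta)$ of
\[
\sum_{j=0}^n\Big(\epsilon_j-b+\sum_{j'=1}^{j}(r-B\delta)_{j'}\Big)^2+|\theta^*+\delta-m_0^\theta|_{P_0^\theta}^2 .
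\]
Let $Z$ be the $(n+1)\times n$ matrix $(1\{j'\le j\})_{j,j'}$ with its columns centered, and let $A=Z^TZ$. Eliminating $b$ gives
\[
\{B^TAB+(P_0^\theta)^{-1}\}\hat\delta=B^TAr+B^TZ^T\epsilon+O(1).
\]
The entries $A_{jj'}=\min(j,j')\{n+1-\max(j,j')\}/(n+1)$ are positive, and row $j$ sums to $j(n+1-j)/2$. So the matrix on the left has norm at most $Cn$, and each coordinate of $B^TAr$ is at least $c\sum_{j\le n/2}jr_j$. Kolmogorov's inequality gives $|B^TZ^T\epsilon|\le C\max_j|(Z^T\epsilon)_j|=O_P(\sqrt n)$. With $\tau=n^{-1/(2q+1)}$ and $j_0=\lfloor n\tau\rfloor$, it follows that
\[
|\hat\delta|\ge\frac{c\tau^2}{j_0}\sum_{j_0\le j<2j_0}\min(1,|\hat\theta_j-\theta^*|^2)-O_P(n^{-1/2}).
\]
Note that $n^{-1/2}=o(\tau^2)$. Let $\eta$ be small. Up to an event of vanishing probability, $|\hat\delta|\le\eta\tau^2$ implies that at least half of these $\hat\theta_j$ are within $C\sqrt\eta$ of $\theta^*$. By Markov's inequality,
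\begin{equation}\label{early}
P(|\hat\delta|\le\eta\tau^2)\le2\max_{j<2j_0}P(|\hat\theta_j-\theta^*|\le C\sqrt\eta)+o(1).
\end{equation}

No estimator can be this accurate so early. The vector $\beta^*=(\psi(\theta_l^*))_l$ has a bounded density with compact support. Choose a unit vector $e$ with $\sum_le_l\phi_l(t)=O(t^{q-1})$, which imposes $q-1$ linear conditions. Write $\beta^*=\beta^\perp+se$ with $\beta^\perp$ orthogonal to $e$. The mean vectors of $y_{1:2j_0}$ under $\beta^*$ and $\beta^\perp$ are at squared distance $O(n\tau^{2q+1})=O(1)$, so the likelihood ratio has a bounded second moment. For any statistic $\hat s$ of these data, the Cauchy-Schwarz inequality gives
\[
P_{\beta^*}(|\hat s-s|\le u)\le C\,P_{\beta^\perp}(|\hat s-s|\le u)^{1/2}.
\]
The probability on the right has integral $2u$ over $s\in\bbR$. By Jensen's inequality, the prior average of the left side is at most $C\sqrt u$. Take $\hat s=\sum_le_l\psi(\hat\theta_{j,l})$ and $u=C\sqrt\eta$. Then \eqref{early} is at most $C\eta^{1/4}+o(1)$.
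\end{proof}

\end{document}
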